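# How Many Examples Does Skewing Need? Sample Reuse and the Order of Correlation Immunity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *order* of a non-constant Boolean function is the largest $c$ such that any $c$ of its inputs are jointly independent of its output, under the uniform distribution. *Skewing* (Page and Ray, 2003) looks for relevant variables of such functions by repeatedly reweighting a single uniform sample. Hellerstein, Rosell, Bach, Ray and Page (2008) asked which functions of $\log n$ variables it can handle with polynomially many examples. Their lower bound covered parity, and only a variant of skewing that never reuses an example. We answer the question for standard skewing run for polynomially many rounds: it succeeds exactly when the order is bounded. We also determine the sharp tradeoff between sample size $m$ and number of rounds $T$ for a class of voting schemes that contains skewing. For a fixed function of order $c\ge1$, the threshold is $m\sqrt{\min(T,n^c)}=n^{c\pm o(1)}$. Thus reuse can save a square root in the sample size and no more, and skewing cannot improve on the exponent of lookahead.

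## 1. Introduction

A Boolean function is *$c$-correlation immune* if all its Fourier coefficients of degrees $1,\dots,c$ vanish. For a non-constant function we call the largest such $c\ge0$ its *order*. Parity of $r$ variables has order $r-1$, and the function testing whether $r\geq 2$ bits are all equal has order 1.

When the order is positive, no variable has gain, so a greedy tree learner cannot tell relevant variables from irrelevant ones. Lookahead overcomes this by examining all sets of $c+1$ variables. Skewing was proposed as a cheaper remedy. In each round it reweights the sample to imitate a random product distribution, and gives a vote to every variable whose gain exceeds a threshold.

Hellerstein et al. (2008) proved that skewing works when the sample is the entire truth table. They also proved that it needs $n^{\Omega(\log n)}$ examples for parity of $\log n$ variables if every gain is computed from a fresh sample. They expected a similar bound for the standard algorithm, and left open the characterization of the functions it can handle.

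Two obstacles arise. First, in high dimension the reweighted sample does not resemble the intended distribution, because almost all the weight falls on one or two examples. Second, for the same reason, the gains are not statistical queries. A typical round that casts any votes marks the coordinates in which two oppositely labeled examples differ. If the target is a parity, this is a linear equation for the set of relevant variables. A lower bound must therefore show that information present in the votes is lost when they are counted.

## 2. Summary of results

We first show that standard skewing works in spite of the collapse of the weights (Theorem 6.1). Fix any weighting factor, and any threshold in $(0,1/2)$ outside a countable set. If $f$ has at most $\log n$ relevant variables and order at most a constant $c$, then $n^{2c+6}$ examples and rounds suffice.

Our main result is a lower bound that allows the sample to be reused in every round (Theorem 8.1). It holds for every function of order $c\ge1$ with at most $\log n$ relevant variables, and for every weighting factor, threshold and gain measure. If
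$$m\sqrt{\min(T,n^c)}\le n^{(1-\epsilon)c},$$
then a relevant variable is found with probability $o(1)$. The number of rounds may be as large as $n^{\gamma\log n/\log\log n}$, where $\gamma>0$ depends on $\epsilon$. Together the two theorems give the characterization (Theorem 8.2).

The inequality is sharp. For every fixed function, a scheme with signed weights attains the whole tradeoff (Theorem 9.1). The required sample falls from $n^c$ to $n^{c/2}$ as $T$ grows to $n^c$, and no larger polynomial number of rounds lowers the exponent.

Each round of skewing processes the whole sample. For a fixed function of order $c$, its work is therefore $mTn\ge n^{c+1-o(1)}$. Lookahead takes $O(n^{c+1}\log n)$ steps and only $O(\log n)$ examples.

Sections 3 to 5 give background. Section 6 proves the positive result. Section 7 proves the structural lemma behind the lower bound, and Section 8 applies it. Section 9 gives the matching scheme.

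## 3. Background on skewing

We write inputs and labels as $\pm1$. The sample consists of independent uniform points $x^1,\dots,x^m$ with labels $y_a=f(x^a)$.

*Standard skewing* has a weighting factor $p\in(1/2,1)$ and a threshold $\theta$. In each of $T$ rounds it draws a uniform *orientation* $\sigma\in\{\pm1\}^n$. If $x^a$ agrees with $\sigma$ in $H_a$ coordinates, it receives weight $p^{H_a}(1-p)^{n-H_a}$. Variable $x_i$ gets a vote if its Gini gain on the weighted sample,
$$2\Pr[x_i=1]\Pr[x_i=-1]\big(\Pr[y=1\mid x_i=1]-\Pr[y=1\mid x_i=-1]\big)^2,$$
exceeds $\theta$. The variable with the most votes is output, with ties broken by a uniformly random priority order. The gain is a continuous function of the $2\times2$ table of normalized weights, and negating $x_i$ does not change it.

A *voting scheme* has the same outline. However, whether $x_i$ gets a vote may be any function, the same for all $i$, of
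$$\sigma_i,\qquad (x^a_i,\,y_a,\,H_a)_{a\le m},\qquad \omega,$$
where $\omega$ is a random seed drawn independently in each round. The triples are the summary examples of Hellerstein et al. (2008). This covers all gain measures and all weights that depend on Hamming distance. The parameters may be random and may depend on $n$.

## 4. Related work

The closest results are those of Rosell et al. (2005) and Hellerstein et al. (2008), described above. The lower bound there uses the statistical query techniques of Blum et al. (1994). Learners that really sample from biased distributions are much more powerful (Bshouty and Feldman, 2002; Arpe and Mossel, 2008; Kalai and Teng, 2008). Fast matrix multiplication improves on lookahead for large orders (Valiant, 2015), by methods outside our model.

The collapse of importance weights in high dimension is well known (Bengtsson et al., 2008). Our analysis shows that it turns skewing into a comparison of nearby examples, much like the Relief heuristic of Kira and Rendell (1992).

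Related exponents appear for gradient methods (Barak et al., 2022; Abbe et al., 2023). In that setting, smoothing can roughly halve the sample exponent (Damian et al., 2023), and sparse initialization trades width for samples (Edelman et al., 2023).

We borrow two ideas. Averaging a squared correlation over orientations, as in Section 9, comes from Bshouty and Feldman (2002). Proving that the sign of a polynomial is stable by combining invariance with anti-concentration comes from work on polynomial threshold functions (Diakonikolas et al., 2010).

## 5. Preliminaries

### 5.1 Notation and terminology

Logarithms are base 2, and $n$ is always sufficiently large. The target $f$ is non-constant and has $r\le\log n$ relevant variables. We write $x^S=\prod_{j\in S}x_j$ and $f=\sum_S\hat f(S)x^S$. Every nonzero $\hat f(S)$ has magnitude at least $2^{-r}\ge1/n$. The coordinatewise product of $\sigma$ and $x$ is $\sigma x$.

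The sample is an $m\times n$ matrix $X$, and $X_A$ denotes its columns in $A$. For a 0/1 matrix $M$, we let $|M|$ be its number of ones, and $X^M$ the product of the entries of $X$ that it selects. We call $M$ *even* if every column has an even number of ones.

### 5.2 Polynomials

We use the following results. In each, $P$ is a multilinear polynomial of degree at most $d$, and $\|P\|$ is its $L_2$ norm.

1. *Bonami's inequality* (see O'Donnell, 2014, Chapter 9). On uniform signs, $\|P\|_K\le K^{d/2}\|P\|$ for $K\ge2$. For even $K$, the signs need only be $Kd$-wise independent. Consequently, for fixed $d$, we have $|P|\le(\log n)^d\|P\|$ except with probability $n^{-\omega(1)}$.
2. *Invariance* (Mossel et al., 2010, Theorem 2.1). If $\sum_{S\ni j}\hat P(S)^2\le\zeta\operatorname{Var}P$ for all $j$, then the distribution functions of $P$ on uniform signs and on standard Gaussians differ by $O(d\zeta^{1/(8d)})$.
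3. *Anti-concentration* (Carbery and Wright, 2001). On standard Gaussians, $\Pr[|P|<t\|P\|]=O(dt^{1/d})$.

**Lemma 1** *Let $P$ have degree at most $d$ in the entries of a uniform sign matrix with at least $n/2$ columns. If $P$ is invariant under permutations of the columns, then*
$$\Pr[|P|<t\|P\|]=O\big(dt^{1/d}+d(2d/n)^{1/(8d)}\big).$$

**Proof.** The claim is trivial for constant $P$. Otherwise, the sums in the second result add up to at most $d\operatorname{Var}P$, and they are equal for entries in the same row. So we may take $\zeta=2d/n$, and the third result completes the proof. □

For $|S|=l$, let $\kappa_l(h)$ be the mean of $z^S$ over the points $z\in\{\pm1\}^n$ having $h$ coordinates equal to 1.

**Lemma 2** *Let $u=(2h-n)/\sqrt n$. If $|u|\le\log n$ and $l\le\log n+1$, then $|\kappa_l(h)|\le(2\log n/\sqrt n)^l$. If in addition $l$ is fixed and $u\to\infty$, then $\kappa_l(h)=(1+o(1))(u/\sqrt n)^l$.*

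**Proof.** Averaging $z^S\sum_jz_j$ gives $(2h-n)\kappa_l=l\kappa_{l-1}+(n-l)\kappa_{l+1}$. Thus $k_l=n^{l/2}\kappa_l$ satisfies $k_0=1$, $k_1=u$ and $(1-l/n)k_{l+1}=uk_l-lk_{l-1}$. Both claims follow by induction. □

## 6. Skewing with a fixed weighting factor

In this section $c\ge0$ is a fixed integer, $m=n^{2c+6}$, $L=2c+8$ and $G=\lceil\log^2n\rceil$.

### 6.1 Where the weight goes

In a single round, $H_1,\dots,H_m$ are independent copies of a $\mathrm{Binomial}(n,1/2)$ variable $H$, and they are independent of $\sigma$. Sort them in decreasing order and cut the list at the first gap exceeding $G$. The examples before the cut form the *cluster*.

Let $h_0$ be the largest integer with $\Pr[H\ge h_0]\ge(\log^2n)/m$. Then $h_0=n/2+\Theta(\sqrt{n\log n})$. A round is *regular* if
$$h_0\le\max_aH_a\le(n+\sqrt n\log n)/2.$$
It is *good* if it is regular and the cluster has at most $L$ members.

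**Lemma 3** *(a) $\Pr[H\ge h_0-LG]=O((\log^2n)/m)$.*

*(b) A round is regular with probability $1-n^{-\omega(1)}$. For $t\le L+1$, the cluster has at least $t$ members with probability at most $n^{-(t-1)/2+o(1)}$.*

*(c) With probability $\Omega(n^{-1/2})$, the round is good and its cluster consists of two examples of equal weight.*

**Proof.** For $h=n/2+\Theta(\sqrt{n\log n})$, comparing consecutive binomial coefficients gives
$$\Pr[H=h]=\Theta\big(\sqrt{(\log n)/n}\big)\Pr[H\ge h].\tag{1}$$
So moving $h$ by $O(\log^2n)$ changes the tail by a factor $1+o(1)$. This proves (a). It also shows that each value $h\ge h_0-LG$ has probability at most $n^{-1/2+o(1)}/m$.

A round is irregular with probability at most $e^{-\log^2n}+me^{-(\log^2n)/2}$. In a regular round with $t$ cluster members, one example has $H_a\ge h_0$ and $t-1$ others lie within $LG$ below it. A union bound over at most $m^t$ choices gives (b).

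For (c), consider the values $h$ with $1/(2m)\le\Pr[H\ge h]\le1/m$. Their total probability is $\Theta(1/m)$. By (1), the probability that exactly two examples attain the maximum at such a value is at least
$$\binom m2\sum_h\Pr[H=h]^2(1-1/m)^m=\Omega(n^{-1/2}).$$
By (b), a third cluster member occurs with probability at most $n^{-1+o(1)}$. □

### 6.2 Analysis of the votes

**Theorem 6.1** *For each $p\in(1/2,1)$ there is a countable set $\Theta_p$ with the following property. Fix $\theta\in(0,1/2)\setminus\Theta_p$ and $c\ge0$. If $f$ has order at most $c$, then standard skewing with $m=T=n^{2c+6}$ outputs a relevant variable with probability $1-o(1)$.*

**Proof.** Let $\beta=p/(1-p)$. Consider samples of $t$ examples, one of weight 1 and the others with weights in $\{0,1,\beta^{-1},\beta^{-2},\dots\}$. Their possible gains form a countable compact set. Let $\Theta_p$ be the union of these sets over all $t$.

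Then $\theta$ is at a fixed positive distance from every possible gain of a cluster with at most $L$ members. The examples outside the cluster have relative weight at most $m\beta^{-G}=o(1)$. By uniform continuity, the votes in a good round are those computed from the cluster alone.

*Expected votes.* Put $z^a=\sigma x^a$. We may compute the gain of $x_j$ from the column $z_j$. Given $\sigma$ and all the $H_a$, the pairs $(y_a,z^a_j)$ are independent over $a$. When $H_a=h$, the pair equals $(y,z)$ with probability
$$\tfrac14\big(1+z\kappa_1(h)+yA(h)+yzB_j(h)\big),$$
where
$$A(h)=\sum_S\hat f(S)\sigma^S\kappa_{|S|}(h),\qquad B_j(h)=\sum_S\hat f(S)\sigma^S\kappa_{|S\triangle\{j\}|}(h).$$

Let $\Lambda=\sum_{S\ne\emptyset}\hat f(S)^2n^{1-|S|}$. Since the order is at most $c$, we have $\Lambda\ge n^{-c-2}$. Choose a relevant $x_i$ such that the sets containing $i$ contribute at least $\Lambda/r$. Let $x_j$ be irrelevant.

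Condition on values $H_1,\dots,H_m$ that make the round good. Lemma 2 applies to every cluster member, with $u\to\infty$. In the sums below, sets of size at least $c+5$ contribute $O((4\log^2n/n)^{c+4})=o(\Lambda/n)$. We compare the vote probabilities of $x_i$ and $x_j$ in three cases.

Case 1: The cluster has one member. Neither variable gets a vote.

Case 2: The cluster has two members, at values $h$ and $h'$, with normalized weights $w$ and $w'$. If $2ww'\le\theta$, there are no votes. Otherwise a variable gets a vote exactly when the two examples differ in that variable and in their labels. For $x_j$, given $\sigma$, this has probability
$$\tfrac14\big(1-\kappa_1(h)\kappa_1(h')-A(h)A(h')+B_j(h)B_j(h')\big),$$
and likewise for $x_i$. Averaged over $\sigma$, the advantage of $x_i$ is
$$\frac14\sum_{S\ni i}\hat f(S)^2\big(\kappa_{|S|-1}(h)\kappa_{|S|-1}(h')-\kappa_{|S|+1}(h)\kappa_{|S|+1}(h')\big).$$
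For $|S|\le c+4$, the bracket is at least $n^{1-|S|}/2$ by Lemma 2. So the advantage is at least $\Lambda/(10r)$. This applies whenever $h=h'$, since then $2ww'=1/2$.

Case 3: The cluster has between 3 and $L$ members. Given $\sigma$, the vote probability is a polynomial in the values $A(H_a)$ and $B_j(H_a)$ on the cluster. It has bounded degree and coefficients, and is the same polynomial for every variable.

Expand it around the means of these values over $\sigma$. The means are $\hat f(\emptyset)$ and $\hat f(\emptyset)\kappa_1(H_a)$, which do not depend on the variable. The linear terms average to zero. The average of the higher terms is at most a constant times the sum of the variances, and each variance is at most
$$\sum_{S\ne\emptyset}\hat f(S)^2(4\log^2n/n)^{|S|-1}\le n^{o(1)}\Lambda.$$
So the two vote probabilities differ by at most $n^{o(1)}\Lambda$.

For a given sample, let $\pi_j$ be the probability over $\sigma$ that the round is good and $x_j$ gets a vote. By Lemma 3 and the three cases,
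$$E\pi_i-E\pi_j\ge\Omega(n^{-1/2}\Lambda/r)-n^{-1+o(1)}\Lambda\ge n^{-c-5/2-o(1)}.\tag{2}$$

*Concentration.* The event defining $\pi_j$ depends only on the examples with $H_a\ge h_0-LG$. For any fixed example, $H_a$ is binomial over the choice of $\sigma$. By Lemma 3(a), replacing one example changes $\pi_j$ by $O((\log^2n)/m)$. McDiarmid's inequality shows that, with probability $1-o(1)$, every $\pi_j$ is within $(\log^3n)/\sqrt m$ of its mean.

By Lemma 3(b) and Markov's inequality, with probability $1-o(1)$ at most an $n^{-c-3}$ fraction of the orientations give a round that is not good. By Hoeffding's inequality, with probability $1-o(1)$ all observed vote frequencies are within $(\log n)/\sqrt T$ of their probabilities. All three errors are at most $n^{-c-3+o(1)}$. By (2), $x_i$ gets more votes than every irrelevant variable. □

## 7. A property of averages over orientations

We now show that any vote probability is close to a low-degree polynomial that ignores all but one of the relevant columns.

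### 7.1 The setting

Fix $\epsilon\in(0,1/3]$. Let $f$ have order $c\ge1$, and define $\tau\in[0,1/2]$ by $n^{2\tau c}=\min(T,n^c)$. We assume
$$m\le n^{(1-\tau-\epsilon)c}.\tag{3}$$
Set
$$D=\Big\lfloor\frac{\epsilon\log n}{80\log\log n}\Big\rfloor,\qquad N=\lceil\log^{3/2}n\rceil,\qquad K=2\lceil\log^2n\rceil.$$

Fix a relevant variable $x_i$. Let $I$ consist of $i$ and $N-1$ irrelevant indices. Let $R$ be the other relevant indices, and $O$ the other irrelevant ones. Pick $o\in O$ and put $O'=O\setminus\{o\}$.

Let $W=(y,X_I)$, let $s_a=\prod_{j\in R\cup O}x^a_j$, and let $Z=(W,s)$. The three objects $(W,X_R)$, $s$ and $X_{O'}$ are independent, and the last two are uniform.

Given $W$, the rows of $X_R$ are independent. Row $a$ has a density $g_a$ proportional to $1+y_af(x_i^a,\cdot)$. Since $f$ has order $c$,
$$\hat g_a(S)=0\ \text{ for }1\le|S|<c,\qquad|\hat g_a(S)|\le1\ \text{ for all }S.\tag{4}$$

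The *decoy* sample keeps $W$ and $X_{O'}$, replaces $X_R$ by fresh uniform signs, and resets column $o$ so that $s$ is unchanged. The independence statements above hold for the decoy, and so does (4), with $g_a=1$. Because $c\ge1$, the labels are independent of $X_I$. So the decoy is a uniform matrix independent of its labels.

### 7.2 Two estimates

If a 0/1 matrix has $\ell$ columns and row weights $\alpha_a$, its *reduced weight* is $\sum_a\min(\alpha_a,\ell-\alpha_a)$.

**Lemma 4** *Let $M$ be uniform among matrices with $\ell\ge n/2$ columns and prescribed row weights. If the reduced weight is at least $d$, where $0\le d\le\log n$, then $M$ is even with probability at most $n^{-d/5}$.*

**Proof.** Assume $d\geq1$. We bound the probability that the rows sum to any given vector mod 2. By complementing rows, we may assume $\alpha_a\le\ell/2$. If some $\alpha_a\ge d/2$, fix the other rows. The probability is then at most $1/\binom{\ell}{\alpha_a}\le(d/\ell)^{d/2}$.

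Otherwise choose rows of total weight $t\in[d/2,d]$ and fix the rest. The chosen rows must sum to a given vector $v$, which we may assume has weight at most $t$. Reveal their ones in sequence. At least $t/2$ of them must land in the support of $v$ or in a column already used. Each does so with conditional probability at most $2t/(\ell-t)$. So the probability is at most $2^t(2t/(\ell-t))^{t/2}\le n^{-d/5}$. □

For $S\subseteq R$, define
$$w(S)=\begin{cases}n^{(1/2-\epsilon/2)|S|}&\text{if }|S|<c,\\ n^{(1-\tau-\epsilon/2)|S|}&\text{if }|S|\ge c.\end{cases}$$
For a matrix $M$, let $w(M)$ be the product of $w$ over the rows of $M_R$, viewed as sets.

**Lemma 5** *Let $F=\sum_MF_MX^M$, where $M$ ranges over matrices on the columns $R\cup O$ with $|M_O|\le D$, and the $F_M$ depend only on $Z$. For both the real sample and the decoy,*
$$E[F^2\mid Z]\le2\sum_MF_M^2\,w(M).$$

**Proof.** First take a function $\phi$ of one row of $X_R$. Write $\phi=\phi_0+\phi_1$, where $\phi_0=\hat\phi(\emptyset)$, and let $V=\sum_{S\ne\emptyset}\hat\phi(S)^2w(S)$. Since $\sum_{S\ne\emptyset}1/w(S)\le1/2$, Cauchy–Schwarz gives $\phi_1^2\le V/2$ everywhere. By (4) it also gives $(E_{g_a}\phi_1)^2\le\zeta V$, where
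$$\zeta=\sum_{|S|\ge c}1/w(S)\le2\big(rn^{-(1-\tau-\epsilon/2)}\big)^c.$$
Using $2|\phi_0|\sqrt{\zeta V}\le2\zeta\phi_0^2+V/2$, we obtain
$$E_{g_a}\phi^2\le(1+2\zeta)\sum_S\hat\phi(S)^2w(S).$$
This is an inequality between positive semidefinite forms, so it passes to the tensor product over the rows. The resulting factor is $(1+2\zeta)^m$. It is at most 2, because (3) gives $m\zeta\le2(rn^{-\epsilon/2})^c=o(1)$.

Given $Z$ and $X_R$, the matrix $X_O$ is uniform subject to its row parities. Since $2D<|O|$, its monomials of degree at most $D$ are orthonormal. Now apply the tensored inequality to the coefficient of each such monomial. □

### 7.3 The decomposition

A *test* is a function $\psi$ from sign matrices on the columns $R\cup O$ to $[-1,1]$ that depends on each row only through its number of 1's. It may also depend on $W$. Its *average* is $q=E_\sigma\psi(\sigma X_{R\cup O})$, where $\sigma$ multiplies every row.

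Let $\mathcal C$ be the set of such matrices whose vector of row parities is $s$ or $-s$. Let $\bar\psi$ be the mean of $\psi$ over $\mathcal C$, and let $\nu$ be $2^{-K}$ plus the mean of $|\psi|$ over $\mathcal C$.

**Lemma 6** *For every test there is a polynomial $P$ of degree at most $D$ in $X_{O'}$, invariant under column permutations and with coefficients determined by $Z$, that has the following property. For both the real sample and the decoy, we can write $q=P+Q+Y$ so that*

*(a) $E[Q^2\mid Z]\le n^{-\epsilon/2}\big(\|P\|^2+\nu^2/T\big)$;*

*(b) $E[(P+Q-\bar\psi)^2\mid Z]\le8n^{-\epsilon/2}\nu^2$;*

*(c) $E[Y^2]\le n^{-\epsilon D/4}$.*

*Here $\|P\|$ is the norm of $P$ given $Z$.*

**Proof.** Fix $W$ and let $n'=|R\cup O|$. The Fourier coefficient of $\psi$ at $M$ depends only on the vector $\alpha(M)$ of row weights. Call it $\hat\psi_\alpha$, and let $A_\alpha=\prod_a\binom{n'}{\alpha_a}$ and $|\alpha|=\sum_a\alpha_a$. Then
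$$\sum_\alpha\hat\psi_\alpha^2A_\alpha\le1,\qquad q=\sum_{M\text{ even}}\hat\psi_{\alpha(M)}X^M.$$

*Removing high degrees.* Let $Y_1$ collect the terms in which $M_O$ has reduced weight greater than $D$. For fixed $X_R$, the function $z\mapsto E_{\sigma_R}\psi(\sigma_RX_R,z)$ is bounded by 1, and its Fourier coefficients depend only on row weights. Averaging over $\sigma_O$ keeps only the even matrices. Parseval's identity and Lemma 4 give $E[Y_1^2]\le n^{-D/5}$.

In each remaining term, let $B$ be the set of rows in which $M_O$ has at least $|O|-D$ ones. Complement these rows of $M$, on all $n'$ columns, to get $M'$. Then $|M'_O|\le D$ and $X^M=s^BX^{M'}$. Since $M'$ has an empty column, $M$ is even exactly when both $|B|$ and $M'$ are even. Renaming $M'$ as $M$, we get
$$q-Y_1=\sum_{M\text{ even},\ |M_O|\le D}e_{\alpha(M)}X^M,\qquad e_\alpha=\sum_{|B|\text{ even}}\hat\psi_{\alpha^B}\,s^B.\tag{5}$$
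Here $\alpha^B$ replaces $\alpha_a$ by $n'-\alpha_a$ for $a\in B$. From now on, $\alpha$ ranges over vectors with entries at most $D+r$.

Let $P$ collect the terms of (5) supported on $O'$. Let $Q$ collect the other terms with $|M|\le D$. Let $Y_2$ collect those with $|M|>D$, and put $Y=Y_1+Y_2$.

*Bounds on the coefficients.* The map $(\alpha,B)\mapsto\alpha^B$ is injective, and $A_{\alpha^B}=A_\alpha$. Hence
$$E_s\sum_\alpha e_\alpha^2A_\alpha\le1.\tag{6}$$

The density of the uniform distribution on $\mathcal C$ is $\sum_{|B|\text{ even}}s^B\prod_{a\in B}\prod_jz^a_j$. So $e_{\alpha(M)}$ is the mean of $\psi(z)z^M$ over $\mathcal C$, and in particular $e_0=\bar\psi$.

The entries of a uniform member of $\mathcal C$ are $(n'-1)$-wise independent. For $t\le D$, let $\Gamma=\sum_{|M|=t}e_{\alpha(M)}z^M$. On $\mathcal C$, the inequalities of Hölder and Bonami give
$$\|\Gamma\|^2=E[\psi\Gamma]\le(E|\psi|)^{1-1/K}K^{t/2}\|\Gamma\|\le2\nu K^{t/2}\|\Gamma\|.$$
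Therefore
$$\sum_{|\alpha|=t}e_\alpha^2A_\alpha\le4K^t\nu^2.\tag{7}$$

Next, let $M$ be uniform with row weights $\alpha$, where $|\alpha|=t$. When its ones are revealed in sequence, each falls in $R$ with conditional probability at most $2r/n$. Given $M_R$, Lemma 4 applies to $M_O$. Also $w(M)\le n^{(1-\tau-\epsilon/2)|M_R|}$. So for $0\le t-u\le D$,
$$E\big[w(M)\,\mathbf 1(M\text{ even},\ |M_R|=u)\big]\le2^t\big(2rn^{-\tau-\epsilon/2}\big)^un^{-(t-u)/5}.\tag{8}$$

*Part (c).* For $t>D$, the sum of (8) over the admissible $u$ is at most $(D+1)(4rn^{-\epsilon/2})^t\le n^{-\epsilon D/3}$. Lemma 5 and (6) give $E[Y_2^2]\le2n^{-\epsilon D/3}$. Together with the bound on $Y_1$, this proves (c).

*Part (a).* By Lemma 5, it suffices to bound $2\sum e_{\alpha(M)}^2w(M)$ over the terms of $Q$. Call $M$ *heavy* if $T<n^c$ and some row of $M_R$ has at least $c$ ones. Otherwise call it *light*.

A light $M$ has $2h$ ones in the columns $R\cup\{o\}$, for some $h\ge1$, and $w(M)\le n^{(1-\epsilon)h}$. Pair up the ones within each of these columns, and move the $h$ pairs into $h$ empty columns of $O'$. The result is an even matrix supported on $O'$, with the same row weights.

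Each $M$ yields at least $\binom{\lfloor n/2\rfloor}{h}$ results. Each result comes from at most $\binom Dh r^h$ matrices $M$. So, for each $\alpha$, the number of such $M$ is at most $(3Dr/n)^h$ times the number of even matrices on $O'$ with row weights $\alpha$. The light terms therefore contribute at most
$$2\|P\|^2\sum_{h\ge1}(3Drn^{-\epsilon})^h\le n^{-\epsilon/2}\|P\|^2.$$

A heavy even $M$ has $u=|M_R|\ge2c$, so $n^{-\tau u}\le1/T$. By (7) and (8), with $d=t-u$, the heavy terms contribute at most
$$\frac{8\nu^2}T\sum_{u\ge2}\sum_{d\ge0}(4Krn^{-\epsilon/2})^u(2Kn^{-1/5})^d\le n^{-\epsilon/2}\nu^2/T.$$

*Part (b).* The mean of $P$ is $\bar\psi$. By (7) and Lemma 4, its variance is at most $\sum_{t\ge1}4K^t\nu^2n^{-t/5}\le n^{-\epsilon/2}\nu^2$. Hence $\|P\|^2\le2\nu^2$, and (a) gives $E[Q^2\mid Z]\le3n^{-\epsilon/2}\nu^2$. Part (b) follows. □

## 8. On the limitations of skewing with sample reuse

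We will show that comparisons between vote totals almost always have the same outcome on the real sample and on the decoy.

**Lemma 7** *Let $(\xi_t,\xi'_t)$, for $t\le T$, be independent copies of a pair $(\xi,\xi')$ with values in $\{-1,0,1\}^2$. Let $\mu=E\xi$, $\mu'=E\xi'$ and $v=\Pr[\xi'\ne0]$. Suppose that*
$$\Pr[\xi\ne\xi']\le\delta(v+1/T),\qquad|\mu-\mu'|\le\delta\big(|\mu'|+v/\sqrt T+1/T\big).$$
*Then $S=\sum\xi_t$ and $S'=\sum\xi'_t$ have the same sign (negative, zero or positive), except with probability $O(\delta^{1/4})$.*

**Proof.** We may assume that $\delta$ is small. If $Tv\le\delta^{-1/2}$, a union bound shows that $S\ne S'$ with probability at most $2\delta^{1/2}$.

Otherwise let $B=\max(T|\mu'|,\sqrt{Tv})$. The difference $S-S'$ has mean at most $3\delta B$ in magnitude and variance at most $8\delta B^2$. So $|S-S'|<\delta^{1/4}B$, except with probability $O(\delta^{1/2})$. It remains to bound $\Pr[|S'|\le\delta^{1/4}B]$.

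If $|\mu'|>1/2$, Chebyshev's inequality gives the bound $16/T\le16\delta^{1/2}$. If $|\mu'|\le1/2$, then $\operatorname{Var}\xi'\ge v/2$. The Berry–Esseen theorem replaces $S'$ by a normal variable, with error $O(1/\sqrt{Tv})=O(\delta^{1/4})$. Finally, a normal variable with mean $a$ and standard deviation $b$ lies within $t\max(|a|,b)$ of zero with probability $O(t)$. □

We now prove the main theorem.

**Theorem 8.1** *Fix $\epsilon\in(0,1/3]$ and let $\gamma=\epsilon^2/2000$. Let $f$ have at most $\log n$ relevant variables and order $c\ge1$, where $c$ may depend on $n$. If*
$$m\sqrt{\min(T,n^c)}\le n^{(1-\epsilon)c}\qquad\text{and}\qquad T\le n^{\gamma\log n/\log\log n},$$
*then every voting scheme with $m$ examples and $T$ rounds outputs a relevant variable with probability $O(1/\sqrt{\log n})$.*

**Proof.** Fix a relevant $x_i$ and use the setting of Section 7.1. A round produces a pattern $b\in\{0,1\}^I$ of votes on $I$. The probability of pattern $b$ over $\sigma_I$ and $\omega$ depends only on $W$ and on the numbers of agreements in $R\cup O$. It is therefore a non-negative test $\psi_b$.

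Let $q_b$ and $q'_b$ be its averages on the real sample and on the decoy. Given the two samples, the patterns in the $T$ rounds are independent draws from $(q_b)$ and from $(q'_b)$, respectively. Couple each pair of draws maximally, and use the same priority order in both runs.

Fix $j\in I\setminus\{i\}$. Let $\xi$ and $\xi'$ be the values of $b_i-b_j$ in one round of the two runs. Let $\sum^*$ denote summation over patterns with $b_i\ne b_j$. In the notation of Lemma 7,
$$v=\sum\nolimits^*q'_b,\qquad\Pr[\xi\ne\xi']\le\sum\nolimits^*|q_b-q'_b|.$$

Put $\bar v=\sum^*\bar\psi_b$ and $\eta=n^{-\epsilon D/10}$. Since $N=o(D\log n)$ and $D\log n=o(K)$, we have $2^N(2^{-K}+n^{-\epsilon D/8})\le\eta/n$. Apply Lemma 6(b) and (c) to each $\psi_b$ and add the expected absolute errors. By Markov's inequality, except with probability $n^{-\Omega(1)}$,
$$\sum\nolimits^*\big(|q_b-\bar\psi_b|+|q'_b-\bar\psi_b|\big)\le n^{-\epsilon/5}\bar v+\eta.$$
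In that event,
$$\bar v\le2v+2\eta,\qquad\Pr[\xi\ne\xi']\le2n^{-\epsilon/5}v+2\eta.\tag{9}$$

Now apply Lemma 6(a) and (c) to the test $\psi=\sum_b(b_i-b_j)\psi_b$. Its two averages are $\mu$ and $\mu'$, and it has $\nu\le\bar v+2^{-K}$. Its polynomial $P$ takes the same value on both samples. Except with probability $n^{-\Omega(1)}$,
$$\Delta:=|\mu-P|+|\mu'-P|\le n^{-\epsilon/5}\big(\|P\|+\bar v/\sqrt T\big)+\eta.$$

Our choice of $D$ gives $n^{-\epsilon/(10D)}\le\log^{-8}n$. So by Lemma 1, except with probability $O(\log^{-7}n)$,
$$\|P\|\le n^{\epsilon/10}|P|\le n^{\epsilon/10}(|\mu'|+\Delta).$$
Combining the last two displays,
$$|\mu-\mu'|\le\Delta\le2n^{-\epsilon/10}|\mu'|+2n^{-\epsilon/5}\bar v/\sqrt T+2\eta.\tag{10}$$

Since $T\le n^{\epsilon D/20}$, we have $T\eta=n^{-\omega(1)}$. Thus (9) and (10) give the hypotheses of Lemma 7 with $\delta=n^{-\epsilon/12}$. The two runs therefore rank $x_i$ and $x_j$ in the same way, except with probability $O(\log^{-7}n)$.

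On the decoy the variables are exchangeable, so $x_i$ ranks first in $I$ with probability $1/N$. On the real sample it can be output only if it ranks first in $I$. This has probability at most $1/N+O(N\log^{-7}n)$. Summing over at most $\log n$ relevant variables proves the theorem. □

In particular, for parity of $\log n$ variables, standard skewing needs either $n^{(1/2-o(1))\log n}$ examples or a superpolynomial number of rounds. More generally, we obtain the characterization.

**Theorem 8.2** *Fix $p$ and $\theta$ as in Theorem 6.1. For each $n$, let $f_n$ be a non-constant function with at most $\log n$ relevant variables. The following are equivalent.*

1. *The orders of the $f_n$ are bounded.*
2. *For some polynomially bounded $m$ and $T$, standard skewing finds a relevant variable of $f_n$ with probability tending to 1.*
3. *For some polynomially bounded $m$ and $T$, some voting scheme finds one with probability bounded away from 0 for all large $n$.*

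**Proof.** Theorem 6.1 shows that the first statement implies the second, which implies the third. If the orders are unbounded,then for infinitely many $n$ the order $c$ satisfies $m\le n^{c/6}$. Theorem 8.1 with $\epsilon=1/3$ then contradicts the third statement. □

## 9. Attaining the lower bound

We now fix a function of order $c\ge1$ and let only the number of irrelevant variables grow.

**Theorem 9.1** *Let $m=\lceil n^\mu\rceil$ and $T=\lceil n^\lambda\rceil$, for constants $\mu,\lambda>0$. If $\mu+\frac12\min(\lambda,c)<c$, then every voting scheme finds a relevant variable with probability $o(1)$. If $\mu+\frac12\min(\lambda,c)>c$, then some voting scheme finds one with probability $1-o(1)$.*

**Proof.** The first claim follows from Theorem 8.1. In the second, $\mu>c/2$. By discarding examples we may also assume $\mu<c$.

Let $k_i(z)=\sum_{|S|=c,\ i\notin S}z^S$ and $B=\binom{n-1}c$. The value $k_i(\sigma x^a)$ is determined by $H_a$ and $\sigma_ix_i^a$. Using it as a signed weight, define
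$$C_i(\sigma)=\frac1{\sqrt{mB}}\sum_ay_ax^a_i\,k_i(\sigma x^a).$$
Let $J=2(\log n)^{2c}$, and let $\omega$ be uniform in $[0,1]$. The scheme votes for $x_i$ when $C_i(\sigma)^2>J\omega$.

Since $E_\sigma[k_i(\sigma x)k_i(\sigma x')]=k_i(xx')$, we have
$$E_\sigma C_i^2=1+\frac{m-1}BU_i,\qquad U_i=\frac1{m(m-1)}\sum_{a\ne b}y_ay_bx_i^ax_i^b\,k_i(x^ax^b).$$
The mean of $U_i$ is $\sum_{|S|=c,\ i\notin S}\hat f(S\cup\{i\})^2$. This is zero for irrelevant variables, and a positive constant for some relevant variable.

Each summand of $U_i$ has second moment $B$. Its conditional mean given one of its two examples has second moment at most 1. Hence $\operatorname{Var}U_i=O(1/m+B/m^2)=n^{-\Omega(1)}$. Since $U_i$ has bounded degree in the sample, Bonami's inequality shows that, with probability $1-o(1)$, all the $U_i$ are within $o(1)$ of their means.

Fix such a sample. Because $m=o(B)$, we have $E_\sigma C_i^2\le2$ for all $i$. Each $C_i$ has degree $c$ in $\sigma$, so $C_i^2\le J$ except with probability $n^{-\omega(1)}$. Also $C_i^2\le mB$ always. The vote probability of $x_i$ is therefore $E_\sigma C_i^2/J-n^{-\omega(1)}$.

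It follows that some relevant variable leads every irrelevant one by at least $n^{\mu-c-o(1)}$ in vote probability. This is much larger than $(\log n)/\sqrt T$, since $\mu+\lambda/2>c$. Hoeffding's inequality completes the proof. □

## 10. Conclusions and Open Questions

Among functions of $\log n$ variables, polynomial-time skewing finds a relevant variable for exactly the families that bounded lookahead can handle. No change of weighting factor, threshold or gain measure enlarges this class. Skewing performs poorly on parity because parity has the largest possible order.

Three questions remain. First, the scheme of Section 9 uses signed weights, and we have not determined the exact exponent for Gini gain with a fixed weighting factor. Our results place it between $c/2$ and $2c+6$. Second, our lower bound concerns vote counting. It does not cover other output rules, such as choosing the variable with the largest gain seen in any round. Third, it allows $n^{\gamma\log n/\log\log n}$ rounds, and we do not know whether it remains true when the number of rounds is unlimited.

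## References

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *COLT*, 2023.

J. Arpe and E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817, 2008.

B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. In *NeurIPS*, 2022.

T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

N. H. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *J. Mach. Learn. Res.*, 2:359–395, 2002.

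A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

A. Damian, E. Nichani, R. Ge, and J. D. Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. In *NeurIPS*, 2023.

I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, and L.-Y. Tan. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. In *STOC*, 2010.

B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in deep feature learning: data, compute, width, and luck. In *NeurIPS*, 2023.

L. Hellerstein, B. Rosell, E. Bach, S. Ray, and D. Page. Exploiting product distributions to identify relevant variables of correlation immune functions. Technical Report 1627, University of Wisconsin–Madison, 2008. Journal version in *J. Mach. Learn. Res.*, 10, 2009.

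A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

K. Kira and L. Rendell. A practical approach to feature selection. In *Proceedings of the Ninth International Workshop on Machine Learning*, 1992.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

D. Page and S. Ray. Skewing: an efficient alternative to lookahead for decision tree induction. In *IJCAI*, 2003.

B. Rosell, L. Hellerstein, S. Ray, and D. Page. Why skewing works: learning difficult Boolean functions with greedy tree learners. In *ICML*, 2005.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.
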